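\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{What Is a Similarity Function Worth?\\ The Optimal Cost of Labeling with $k$-ary Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
There are two standard ways to cut the cost of labeling $L$ samples into $N$ classes by comparisons. Showing the oracle $k$ objects at a time saves a factor of order $k^2$, and a similarity function rules out most classes in advance. We determine what the two achieve together. For every class distribution and every similarity function, the optimal number of objects shown per sample is bounded above and below, up to constants, by the cost of a guessing problem for a single sample. Each guess is a list of $k$ classes from a fixed codebook. The dataset enters only through the size of the codebook, which is $L/N$ in the upper bound and $L^{1+\epsilon}N^{O(1)}$ in the lower bound. The lower bound covers all adaptive schemes. For independent similarity scores the bounds meet, and give the order of the optimal cost in closed form for all $k\le N$ and $L\ge N^3$. The two savings need not multiply. With random shortlists of $Np=N^{1-\gamma}$ classes and a dataset of polynomial size, the optimal rate is within a logarithmic factor of $\min\{Np/k,N/k^2\}$ queries per sample, rather than $Np/k^2$. For such shortlists and fixed $k$, we also find the exact leading constant.
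\end{abstract}

\begin{IEEEkeywords}
Labeling datasets, entity resolution, query complexity, side information, guessing
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{W}{hen} the classes are many, data are often labeled by comparison. An expert sees a few objects, some of which may be known representatives of classes, and sorts them into groups. With $k$ objects, this is the $k$-ary incidence coding ($k$IC) query of \cite{LH}. Lahouti, Kostina and Hassibi \cite{LKH} showed that $N$ equally likely classes can be labeled with about $2N/(k(k-1))$ such queries per sample. They also observed that the time spent on a query is roughly proportional to $k$. Larger queries thus reduce the total labeling time.

The schemes of \cite{LKH} treat all samples alike, and the first question left open there is what changes when a similarity function is available. In applications one usually is. Entity resolution systems first compute similarities and then assemble plausible matches into queries of bounded size, for a crowd \cite{CrowdER} or for a language model \cite{Fu,Tang}. But the two savings pull in different directions. A similarity function tells each sample which classes to try, whereas the quadratic gain requires the samples in a query to try the same classes.

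Existing theory treats the two savings separately. Without a similarity function, the worst-case number of queries per sample is of order $N/k^2+1/k$ \cite{BMS}, and the number of rounds needed is studied in \cite{BMS,CDS}. With side information, comparing a sample with one class at a time is the guessing problem of \cite{Massey,Arikan}. Pairwise queries are also studied in \cite{MS}, in a different model where every pair of samples has its own independent score. We are not aware of earlier matching bounds for adaptive $k$IC queries with a similarity function.

In this work, we relate the labeling of a whole dataset to a problem about one sample. A guesser sees the similarity information of the sample and names lists of $k$ classes until one contains its class. All lists must come from a codebook fixed in advance. We obtain three results.
\begin{enumerate}
\item For any class distribution, similarity function and error tolerance, labeling $L$ samples is equivalent to guessing with a codebook of roughly $L$ lists (Theorem~\ref{ThMain}). In other words, a query can use only about $\log L$ bits of the similarity information of each sample in it, up to $O(\log N)$.
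\item For independent scores with an arbitrary receiver operating characteristic (ROC), we solve the guessing problem. This gives the optimal cost up to universal constants (Theorem~\ref{ThScores}).
\item For random shortlists and fixed $k$, we find the optimal rate with its leading constant (Theorem~\ref{ThFixed}). The gain over pairwise queries is quadratic for small $k$ and only linear for large $k$.
\end{enumerate}
The guessing problem is related to guessing from compressed side information \cite{GLMP}. There the side information is described once, whereas here every list is described afresh.

Section~\ref{SecPrel} sets up the model. Sections~\ref{SecMain}, \ref{SecScores} and \ref{SecFixed} present the three results, Section~\ref{SecPerf} compares the rates, and Section~\ref{SecConc} concludes. The appendices contain the proofs.

\section{Preliminaries}\label{SecPrel}
\subsection{Data Set and Similarity Function}
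The dataset consists of $L$ independent copies $(X_s,Y_s)$ of a pair $(X,Y)$. Here $X\in[N]=\{1,\dots,N\}$ is the hidden class, and the observation $Y$ is everything a machine can see of the sample. The joint distribution is arbitrary and known, and $\pi_y$ denotes the distribution of $X$ given $Y=y$. A scheme sees all of $Y_1,\dots,Y_L$. It can therefore evaluate any classifier, and any similarity function of two observations. A constant $Y$ means that no similarity function is available.

\subsection{Query Efficiency}
Throughout, $2\le k\le N$, and a representative of each class is given. A query is a set of at most $k$ samples and representatives. The oracle returns its partition into classes. A scheme chooses queries adaptively, possibly at random, and outputs a label for each sample after $W$ queries. Its \emph{query rate} is $R=\E W/L$, and its \emph{error} is the expected fraction of wrong labels. Let $R_k^*(L,\Delta)$ be the infimum of the rates of schemes with error at most $\Delta$.

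We state most results in terms of $kR_k^*$, the number of objects shown per sample when queries are full. We write $a\asymp b$ if $a/b$ lies between two positive universal constants.

\subsection{Guessing with a List Codebook}
A \emph{list} is a set of at most $k$ classes, and a \emph{codebook} is a family of lists. A \emph{guesser} maps $Y$ and its own randomness to a finite sequence of lists from the codebook. It tries them in order and stops at the first one that contains $X$. If there is none, it \emph{misses}. Let $\tau$ be the number of lists tried. Define
\[
\Gamma_k(M,\Delta)=\inf\E\tau,
\]
over codebooks of at most $M$ lists and guessers with miss probability at most $\Delta$. The infimum of an empty set is infinite. This definition involves neither a dataset nor an oracle.

\section{Query Scheme with a List Codebook}\label{SecMain}
\subsection{Algorithm Description}
Any guesser yields a labeling scheme, in which samples that want the same list wait for one another and then share queries. They wait in temporary bins, as in the greedy triplet scheme of \cite{LKH}, but there is now one bin per list.

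\begin{algo}[Labeling with a list codebook]\label{AlgList}
Let $h=\lfloor k/2\rfloor$.
\begin{enumerate}
\item Run the guesser on each observation, and put each sample in the bin of its first list.
\item While some bin holds $h$ or more samples, take $h$ of them. Compare them with the representatives on that list, using one query for each half of the list. Label those that match, and move each of the others to the bin of its next list. A sample with no list left gets an arbitrary label.
\item For each nonempty bin, compare its remaining samples with all $N$ representatives, $k-h$ representatives per query.
\end{enumerate}
\end{algo}

\subsection{Performance Analysis}
Algorithm~\ref{AlgList} ignores comparisons between unlabeled samples, and its lists are fixed before the dataset is seen. A general scheme can exploit every transitive relation and can tailor each query to the data. The next theorem bounds what this freedom is worth.

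\begin{theorem}\label{ThMain}
For every distribution of $(X,Y)$ and all $L\ge1$, $\Delta\ge0$ and $0<\epsilon\le1$,
\begin{equation}\label{EqMain}
\frac{\epsilon}{56}\Big(\Gamma_k\big(L^{1+\epsilon}N^{15},2\Delta\big)-5\Big)\ \le\ kR_k^*(L,\Delta)\ \le\ 6\,\Gamma_k(L/N,\Delta)+3 .
\end{equation}
The upper bound is obtained with Algorithm~\ref{AlgList}.
\end{theorem}
\begin{proof}
See Appendix~\ref{AppMain}.
\end{proof}

Thus, if any scheme labels $L$ samples with rate $R$ and error $\Delta$, then Algorithm~\ref{AlgList} labels $L^{1+\epsilon}N^{16}$ or more samples with rate $O(R/\epsilon+1/k)$ and error $2\Delta$. We have not optimized the constants or the power of $N$.

The difficulty in the lower bound is that a scheme chooses among all $\binom Nk$ full lists, far more than the codebook holds. We first build a codebook such that any given list is rarely much better than the best list in the codebook. A list made for one sample can still be $k$ times better for that sample. The key step, Lemma~\ref{LemRect}, shows that the total advantage of all samples in a query is nevertheless $O(k/\epsilon)$, however the query is chosen.

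The theorem is easiest to apply when the codebook is no constraint. Rank the classes in decreasing order of $\pi_Y$, breaking ties by index. The guesswork $G$ is the expected rank of $X$.

\begin{corollary}\label{CorRank}
If at most $T$ rankings occur and $L\ge TN^2$, then $1+kR_k^*(L,0)\asymp1+G/k$.
\end{corollary}
\begin{proof}
See Appendix~\ref{AppMain}.
\end{proof}

In this case the two savings multiply. The case $T=1$ covers every class distribution without a similarity function, including the Zipf distributions described in \cite{LKH}. If $\pi_y$ is a softmax of affine functions of $y\in\mathbb R^d$, the ranking is determined by $\binom N2$ halfspaces, so $T\le N^{2d}$. The next section treats the high-dimensional case, where the behavior is different.

\section{Query Rate with Independent Scores}\label{SecScores}
Let $X$ be uniform, and let $Y=(U_1,\dots,U_N)$ consist of one score per class, independent given $X$. The scores of wrong classes are uniform on $[0,1]$. The score $U=U_X$ of the true class has a nonincreasing density on $[0,1]$ that does not depend on $X$. A score is thus expressed as a false-positive rate, and the distribution function of $U$ is the ROC curve. Classifier outputs in independent Gaussian noise are an example, after a change of variable. For $r>0$ and $0<u\le1$, define
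\[
\rho_r(u)=\min\Big\{1,\ \max\Big\{u,\ \frac{r}{\ln(e+r/u)}\Big\}\Big\}.
\]

\begin{theorem}\label{ThScores}
With independent scores, for every such ROC curve and all $L\ge N^3$,
\begin{equation}\label{EqScores}
1+kR_k^*(L,0)\ \asymp\ 1+\frac Nk\,\E\Big[\frac{U}{\rho_r(U)}\Big],\qquad r=\frac{\ln L}{k}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{AppScores}, which also gives an explicit codebook.
\end{proof}

A sample whose true score is $u$ must get past about $Nu$ wrong classes. The quantity $\rho_r(u)$ is the fraction of a list that these classes can be made to occupy. The proof also shows that \eqref{EqScores} is within a factor $O(\ln L)$ of
\begin{equation}\label{EqPartial}
1+N\,\E\min\{U,1/k\}=1+N\int_0^{1/k}\Pr\{U>u\}\,du .
\end{equation}
To this accuracy, the part of the ROC curve beyond false-positive rate $1/k$ is irrelevant.

An important special case is that of \emph{random shortlists}, where $U$ is uniform on $[0,p]$. The shortlist $A=\{c:U_c\le p\}$ contains the true class, and contains each wrong class independently with probability $p$. The distribution $\pi_Y$ is uniform on $A$.

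\begin{corollary}\label{CorShort}
Fix $\lambda\ge3$ and distinct $\gamma,\kappa\in(0,1)$. For random shortlists with $p=N^{-\gamma}$, $k=\lceil N^\kappa\rceil$ and $L=\lceil N^\lambda\rceil$,
\[
R_k^*(L,0)=\Theta\big(\min\{Np/k,\ N/k^2\}\big)\qquad\text{as }N\to\infty .
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{AppScores}.
\end{proof}

The first term is the rate of the basic one-sample scheme of \cite{LKH}, run on the shortlist. The second is the rate of their batch scheme, which ignores the shortlist. No adaptive scheme beats the better of the two by more than a constant factor.

\section{Query Scheme for Small $k$}\label{SecFixed}
Human annotators need small queries, and then constants matter. Consider random shortlists with $p=N^{-\gamma}$ and $L=\lceil N^\lambda\rceil$, where $k$, $0<\gamma<1$ and $\lambda>0$ are fixed.

A \emph{pattern} is a bipartite graph between samples and classes with no isolated vertices. For a pattern $F$ with $a$ samples, $b$ classes and $m$ edges, put
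\[
\sigma(F)=\lambda(a-1)+(b-1)-\gamma(m-1).
\]
In the graph that joins each sample to the wrong classes on its shortlist, an edge lies in $\Theta(N^{\sigma(F)})$ copies of $F$ on average. Call a pattern \emph{admissible} if $\sigma(F)>0$ for each of its subpatterns $F$ with at least two edges. Let $m_k$ be the largest number of edges in an admissible pattern with at most $k$ vertices. A query \emph{covers} the edge $(s,c)$ if it contains sample $s$ and the representative of class $c$.

\begin{algo}[Labeling by covering]\label{AlgCover}
Fix an integer $T$. For $j=1,\dots,T$:
\begin{enumerate}
\item Join each remaining sample to the classes whose scores lie in $((j-1)p/T,\,jp/T]$.
\item Submit a smallest batch of queries that covers these edges.
\item Label and remove each sample that matched along one of its edges.
\end{enumerate}
\end{algo}

\begin{theorem}\label{ThFixed}
Suppose that $\sigma(F)\ne0$ for every pattern with at least two edges and at most $k$ vertices. Then, as $N\to\infty$,
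\[
R_k^*(L,0)=(1+o(1))\,\frac{Np}{2m_k}\qquad\text{queries/sample}.
\]
Algorithm~\ref{AlgCover} is within a factor $1+1/T+o(1)$ of this rate.
\end{theorem}

\begin{corollary}\label{CorFixed}
We have
\[
k-1\le m_k\le\min\big\{\lfloor k^2/4\rfloor,\ 1+(k-2)\max(\lambda,1)/\gamma\big\}.
\]
If $\lambda\ge1$ and $k\ge4$ is even, then $m_k=k^2/4$ if and only if $k<2(\lambda+1)/\gamma-2$.
\end{corollary}
\begin{proof}
Both statements are proved in Appendix~\ref{AppFixed}.
\end{proof}

The hypothesis of the theorem excludes only finitely many lines in the $(\gamma,\lambda)$ plane. For triplets, $m_3=2$ and the optimal rate is asymptotic to $Np/4$, which the basic scheme attains. The improvement from $0.25N$ to about $0.2N$ found in \cite{LKH} therefore has no counterpart here. It comes from comparing unlabeled samples with each other, and such comparisons are of little use when shortlists barely overlap.

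\section{Performance Comparison}\label{SecPerf}
Table~\ref{TabRates} compares random shortlists with \emph{fixed blocks}. In the latter model, the equally likely classes are divided into $1/p$ blocks of equal size, and $Y$ is the block containing $X$. Both similarity functions keep the true class and about a fraction $p$ of the wrong ones, and both have guesswork about $Np/2$. On a dataset of polynomial size, their optimal rates nevertheless differ by a factor of order $k$. Hence recall, false-positive rate and guesswork together do not determine the value of a similarity function. It also matters whether different samples make the same mistakes.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
Similarity function & $k$ & $L$ & Optimal rate & Reference\\ \hline\hline
Random shortlists & $2$ & $N^\lambda$ & $\sim Np/2$ & Th.~\ref{ThFixed}\\ \hline
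Random shortlists & $3$ & $N^\lambda$ & $\sim Np/4$ & Th.~\ref{ThFixed}\\ \hline
Random shortlists & fixed & $N^\lambda$ & $\sim Np/(2m_k)$ & Th.~\ref{ThFixed}\\ \hline
Random shortlists & $N^\kappa$ & $N^\lambda$ & $\Theta(Np/k)$ & Cor.~\ref{CorShort}\\ \hline
Random shortlists & $N^\kappa$ & $\ge p^{-k}$ & $\Theta(Np/k^2)$ & Th.~\ref{ThScores}\\ \hline
Fixed blocks & $N^\kappa$ & $N^\lambda$ & $\Theta(Np/k^2)$ & Cor.~\ref{CorRank}\\ \hline
\end{tabular}
\caption{Zero-error rates for $p=N^{-\gamma}$, $\lambda\ge3$ and $0<\kappa<\min\{\gamma,1-\gamma\}$, with $(\gamma,\lambda)$ as in Theorem~\ref{ThFixed}.}
\label{TabRates}
\end{table}

\section{Concluding Remarks}\label{SecConc}
The cost of labeling with $k$IC queries and a similarity function is governed by a guessing problem for one sample, with a codebook whose size is set by the dataset. Large queries keep their quadratic advantage when the plausible classes of most samples can be covered by a few full lists from such a codebook. This suggests designing a similarity function together with its codebook.

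Several questions remain. (1) The two codebook sizes in \eqref{EqMain} differ. This is harmless in Corollary~\ref{CorRank} and Theorem~\ref{ThScores}, but it leaves a gap where $\Gamma_k$ changes abruptly with $M$. (2) We assumed that the distribution and the representatives are known. In active learning they must be acquired along the way. (3) Our general codebook is not constructed efficiently. (4) We have not treated an oracle that makes mistakes.

\appendices

\section{Proofs of Section~\ref{SecMain}}\label{AppMain}
For a vector $w\in\mathbb R^N$ and a set $D\subseteq[N]$, write $w(D)=\sum_{c\in D}w(c)$.

\subsection{Upper Bound in Theorem~\ref{ThMain}}
Algorithm~\ref{AlgList} mislabels a sample only if the guesser misses on it. Each pass through step 2 uses at most two queries and carries out $h\ge k/3$ of the guesser's tries. Step 3 uses at most $\lceil N/(k-h)\rceil\le3N/k$ queries per bin. With $M\le L/N$ lists,
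\[
\E W\le\frac{6L\,\E\tau}{k}+\frac{3MN}{k}\le\frac Lk\,(6\,\E\tau+3).
\]

\subsection{A Codebook That Is Hard to Improve}
We construct a codebook and, for each $y$, lists $C_1(y),\dots,C_N(y)$ from it. Let $B_t(y)$ be the set of classes outside the first $t-1$ lists, and put
\[
q_t(y)=\pi_y(B_t(y)),\qquad g_t(y)=q_t(y)-q_{t+1}(y),\qquad
w_{y,t}(c)=\frac{\pi_y(c)\,\mathbf 1\{c\in B_t(y)\}}{g_t(y)},
\]
with $w_{y,t}=0$ if $q_t(y)=0$. Thus $w_{y,t}(C)$ compares the progress that $C$ would make at step $t$ with the progress made by $C_t(y)$.

\begin{lemma}\label{LemCode}
For every $\delta>0$, there is such a construction with at most $N+N\delta^{-1}\log_2k$ lists in which $q_{N+1}=0$, $w_{y,t}\in[0,1]^N$, and
\begin{equation}\label{EqRare}
\Pr\{w_{Y,t}(C)>2\}\le\delta\qquad\text{for every }t\le N\text{ and every list }C .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $B_t$ has been defined. Start with the family $\mathcal F$ of singletons, and let $g(y)=\max_{C\in\mathcal F}\pi_y(B_t(y)\cap C)$. While some list $C$ satisfies
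\[
\Pr\{\pi_Y(B_t(Y)\cap C)>2g(Y)\}>\delta,
\]
add it to $\mathcal F$ and update $g$. Each addition more than doubles $g(Y)$ with probability above $\delta$. Since $g(y)$ never exceeds $k$ times its initial value, it doubles at most $\log_2k$ times. Hence there are at most $\delta^{-1}\log_2k$ additions.

Let $C_t(y)$ attain the final maximum. Then $g_t=g$, and \eqref{EqRare} is the stopping condition. Because $\mathcal F$ contains the singletons, $w_{y,t}(c)\le1$, and $C_t(y)$ removes a class of positive probability whenever $q_t(y)>0$. So $q_{N+1}=0$. The codebook is the union of the $N$ families.
\end{proof}

Define the \emph{price} of a set $D$ as $\omega_y(D)=\max_tw_{y,t}(D)$. It is monotone in $D$ and at most $1$ on singletons. The next lemma adapts the analysis of greedy min-sum set cover by Feige, Lov\'asz and Tetali \cite{FLT}.

\begin{lemma}\label{LemGreedy}
Fix $y$ and let $X\sim\pi_y$. Let $D_1,\dots,D_n$ be any sets of classes, and let $\mu$ be the probability that none contains $X$. Let $Z$ be their total price up to and including the first that contains $X$, or the price of all of them if there is none. The guesser that tries the lists $C_t(y)$ with $q_t(y)>2\mu$ has miss probability at most $2\mu$ and satisfies $\E\tau\le4\,\E Z$.
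\end{lemma}
\begin{proof}
We omit $y$. The bound on the miss probability is immediate, and $\E\tau=\sum_{t:\,q_t>2\mu}q_t$. Fix such a $t$, and put $z_t=q_t/(2g_t)$. Sets of total price $z$ cover at most $g_tz$ of the probability of $B_t$. All $n$ sets cover at least $q_t-\mu>q_t/2$ of it, so their total price exceeds $z_t$. The longest initial segment of price below $z_t$ is therefore proper, and it covers less than $q_t/2$ of the probability of $B_t$. If it does not contain $X$, then $Z\ge z_t$. Hence $\Pr\{Z\ge z_t\}\ge q_t/2$.

The quantile function $x\mapsto\sup\{z:\Pr\{Z\ge z\}\ge x\}$ has integral $\E Z$ over $(0,1]$. It is at least $z_t$ on $(q_{t+1}/2,q_t/2]$, an interval of length $g_t/2$. These intervals are disjoint, so $\E Z\ge\sum_{t:\,q_t>2\mu}q_t/4$.
\end{proof}

\subsection{The Total Price of a Query}
From now on we apply Lemma~\ref{LemCode} with
\[
\delta^{-1}=2N^4(4LN^2)^{1+\epsilon}.
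\]
The codebook then has at most $N+32N^9(N-1)L^{1+\epsilon}\le N^{15}L^{1+\epsilon}$ lists.

\begin{lemma}\label{LemRect}
With probability at least $1-1/N$ over $Y_1,\dots,Y_L$, every set $S$ of at most $k$ samples and every list $C$ satisfy
\[
\sum_{s\in S}\omega_{Y_s}(C)\le14k/\epsilon .
\]
\end{lemma}
\begin{proof}
We combine an exponential-weights potential \cite{LW} with a stopping argument like the one behind the Hoffmann-J{\o}rgensen inequality \cite{HJ}. For $v\in\mathbb R^N$, let
\[
\Phi(v)=\sum_{D\subseteq[N]}N^{v(D)-|D|}=\prod_{c=1}^N\big(1+N^{v(c)-1}\big).
\]
Let $D_v$ be the random set that equals $D$ with probability $N^{v(D)-|D|}/\Phi(v)$. The classes belong to it independently. Let $D_v^i$ consist of the $k$ smallest elements of $D_v\cap\{i,\dots,N\}$, or of all of them if there are fewer. Call $w\in[0,1]^N$ \emph{light for $v$} if
\[
\Pr\{w(D_v^i)>2\text{ for some }i\in[N]\}\le\frac1{2N^3}.
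\]
Each $D_v^i$ is a list. So for fixed $v$ and $t$, \eqref{EqRare}, a union bound over $i$ and Markov's inequality give
\begin{equation}\label{EqLight}
\Pr\{w_{Y,t}\text{ is not light for }v\}\le2N^4\delta=(4LN^2)^{-(1+\epsilon)} .
\end{equation}

\emph{Step 1: a light vector increases the potential only slightly.} Let $w$ be light for $v$, and put $v'(c)=v(c)+w(c)-2/k$. Then
\[
\Phi(v')/\Phi(v)=\E\,N^{\,w(D_v)-2|D_v|/k}.
\]
Scan $D_v$ in increasing order and cut it into pieces. Close a piece as soon as its $w$-weight exceeds $2$ or it has $k$ elements. Call it heavy if its weight exceeds $2$. A heavy piece contributes at most $3$ to the exponent. Any other closed piece contributes at most $0$, and an unfinished last piece contributes at most $2$. So the exponent is at most $2+3J$, where $J$ is the number of heavy pieces.

The event that the $j$th heavy piece ends at class $c$ depends only on $D_v\cap[c]$. A further heavy piece requires $w(D_v^i)>2$ for some $i>c$, which depends only on $D_v\setminus[c]$. Hence $\Pr\{J\ge j\}\le(2N^3)^{-j}$, and
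\begin{equation}\label{EqStep}
\Phi(v')/\Phi(v)\le N^2\sum_{j\ge0}2^{-j}\le N^3 .
\end{equation}

\emph{Step 2: accepted samples have small total weight.} Consider a sequence $(s_1,t_1),\dots,(s_n,t_n)$ with $n\le k$ and distinct samples $s_i$. Write $w_i=w_{Y_{s_i},t_i}$. Process the sequence in order, starting from $v=0$. If $w_i$ is light for the current $v$, accept $i$ and update $v$ as in Step 1. Otherwise reject $i$ and leave $v$ unchanged. Let $I$ be the set of accepted indices.

We have $\Phi(0)\le e\le N^k$. By \eqref{EqStep}, the final $v$ satisfies $N^{v(C)-|C|}\le\Phi(v)\le N^{4k}$ for every list $C$. Thus $v(C)\le5k$, and
\begin{equation}\label{EqAccepted}
\sum_{i\in I}w_i(C)=v(C)+2|I||C|/k\le7k .
\end{equation}

\emph{Step 3: every sequence has many accepted samples.} For a fixed sequence, the vector $v$ used to test $w_i$ depends only on $Y_{s_1},\dots,Y_{s_{i-1}}$. By \eqref{EqLight}, the probability of $n/(1+\epsilon)$ or more rejections is at most $2^n(4LN^2)^{-n}$. There are at most $(LN)^n$ sequences of length $n$, and $\sum_{n\ge1}(2N)^{-n}\le1/N$. So with probability at least $1-1/N$, no sequence has that many rejections. Applying this to initial segments gives
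\begin{equation}\label{EqPrefix}
|I\cap[j]|\ge\frac{\epsilon j}{1+\epsilon}\ge\frac{\epsilon j}2\qquad\text{for every sequence and every }j\le n .
\end{equation}

Now take any $S$ and $C$. For each $s\in S$, choose a $t$ that attains $\omega_{Y_s}(C)$. Order these pairs so that the prices $x_i=w_i(C)$ are nonincreasing, and put $x_{n+1}=0$. By \eqref{EqPrefix},
\[
\sum_{i\in I}x_i=\sum_{j=1}^n(x_j-x_{j+1})\,|I\cap[j]|\ge\frac\epsilon2\sum_{j=1}^n(x_j-x_{j+1})\,j=\frac\epsilon2\sum_{i=1}^nx_i .
\]
Together with \eqref{EqAccepted}, this proves the lemma.
\end{proof}

\subsection{Lower Bound in Theorem~\ref{ThMain}}
Take any scheme with finite rate $R$ and error at most $\Delta$. For a sample $s$, let $V_s$ consist of all observations, the classes of all other samples, and the randomness of the scheme. Given $V_s$, the class $X_s$ has distribution $\pi_{Y_s}$.

Define the \emph{auxiliary run} for $s$ by answering every query as though $s$ matched nothing. Whenever $s$ is in a query, record the set of classes of the other members. Stop as soon as the recorded sets cover the support of $\pi_{Y_s}$. If the scheme halts first, append the singleton containing the label it gives to $s$. The resulting sequence $D_1,D_2,\dots$ is a function of $V_s$.

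The true run agrees with the auxiliary run up to and including the choice of the first query whose recorded set contains $X_s$. In particular, the auxiliary run ends almost surely, because the true run does. If no $D_i$ contains $X_s$, then the scheme mislabels $s$. Let $\mu_s$ and $Z_s$ be the quantities of Lemma~\ref{LemGreedy} for this sequence. Then
\begin{equation}\label{EqMu}
\frac1L\sum_s\E\mu_s\le\Delta .
\end{equation}

Apart from the appended singleton, whose price is at most $1$, each term of $Z_s$ comes from a distinct query $Q\ni s$ of the true run. That term is at most $\omega_{Y_s}(C_Q)$, where the list $C_Q$ consists of the true classes of the members of $Q$. Let $\mathcal E$ be the event in Lemma~\ref{LemRect}. On $\mathcal E$,
\begin{equation}\label{EqZ}
\sum_sZ_s\le L+\sum_Q\sum_{s\in Q}\omega_{Y_s}(C_Q)\le L+14kW/\epsilon .
\end{equation}

We now build a guesser. On input $Y$, it picks $s\in[L]$ uniformly, sets $Y_s=Y$, and draws the rest of $V_s$ itself. It computes $\mu_s$ and proceeds as in Lemma~\ref{LemGreedy}. By \eqref{EqMu}, its miss probability is at most $2\Delta$. It never tries more than $N$ lists, and $\mathcal E$ is determined by $V_s$. Lemma~\ref{LemGreedy} and \eqref{EqZ} therefore give
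\[
\E\tau\le\frac4L\,\E\Big[\mathbf 1_{\mathcal E}\sum_sZ_s\Big]+N\Pr(\mathcal E^c)\le5+\frac{56kR}{\epsilon}.
\]
Its codebook has at most $L^{1+\epsilon}N^{15}$ lists, which proves the lower bound. \qed

\subsection{Proof of Corollary~\ref{CorRank}}
Given $Y$, any $j$ lists cover at most the probability of the $jk$ most likely classes. Hence $\Gamma_k(M,0)\ge\E\lceil\mathrm{rank}(X)/k\rceil\ge G/k$ for every $M$. Cutting each ranking into consecutive lists gives $\Gamma_k(TN,0)\le1+G/k$. Now apply Theorem~\ref{ThMain} with $\epsilon=1$. \qed

\section{Proofs of Section~\ref{SecScores}}\label{AppScores}
Put $\psi_r(u)=Nu/(k\rho_r(u))$, that is,
\begin{equation}\label{EqPsi}
\psi_r(u)=\frac Nk\max\Big\{u,\ \min\Big\{1,\ \frac ur\ln(e+r/u)\Big\}\Big\}.
\end{equation}
Both $\rho_r$ and $\psi_r$ are continuous and nondecreasing, with $\psi_r(0+)=0$ and $\psi_r(1)=N/k$. Also, $\rho_r\le\rho_{ar}\le a\rho_r$ for $a\ge1$.

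\begin{lemma}\label{LemScores}
With independent scores, $\Gamma_k(M,0)\asymp1+\E\psi_r(U)$ for $M\ge N^2$ and $r=(\ln M)/k$.
\end{lemma}
\begin{proof}
For a threshold $p\in(0,1]$, write $\theta=\ln(e+r/p)\ge1$, $\rho=\rho_r(p)$ and $A=\{c:U_c\le p\}$.

\emph{Lower bound.} A nonincreasing density is a mixture of uniform densities on intervals $[0,p]$. Reveal the mixing variable $p$ to the guesser. Since $U\le p$ and $\tau\ge1$, it suffices to show that $\E[\tau\mid p]\ge\psi_r(p)/112$.

If $p\ge1/N$, then $e+r/p\le e+M\le M^2$, so $\theta\le2kr$ and $k\rho\ge1/2$. In particular $\psi_r(1/N)\le2$, which settles the case $p<1/N$.

Let $p\ge1/N$. Given $p$ and $Y$, the class $X$ is uniform on $A$. We may write $A=\{X\}\cup A^0$, where $A^0$ contains each class independently with probability $p$. For any list $C$,
\[
\E\,e^{\theta|C\cap A^0|}\le\exp\big(kp(e^\theta-1)\big)\le Me^{2kp}.
\]
So with probability at least $1-1/M\ge3/4$, every list in the codebook has $|C\cap A^0|\le(2kp+3kr)/\theta$. As $1\le2kr/\theta$, every list in the codebook then satisfies
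\[
|C\cap A|\le\min\{k,\ 2kp+5kr/\theta\}\le7k\rho .
\]
A median of $|A^0|$ is at least $\lfloor Np\rfloor\ge Np/2$. Thus with probability at least $1/4$, both this bound and $|A|\ge Np/2$ hold. In that case, the $i$th class of $A$ to be covered needs at least $i/(7k\rho)$ tries. Averaging over $X\in A$ gives
\[
\E[\tau\mid p]\ge\frac14\cdot\frac{Np/2}{14k\rho}=\frac{\psi_r(p)}{112}.
\]

\emph{Upper bound.} We claim that for each threshold $p$ there is a family of at most $NM^{1/4}$ lists such that, given $(X,U)$, on average at most $2+18\psi_r(p)$ of them cover $A$. Note that $\E[|A|\mid X,U]\le1+Np$.

If $\rho=p$, use a partition of $[N]$ into $\lceil N/k\rceil\le1+\psi_r(p)$ lists. If $k\rho<8$, use singletons, since $1+Np\le1+8\psi_r(p)$. Otherwise $p<\rho\le r/\theta$ and $d=\lfloor k\rho/8\rfloor\ge k\rho/16$, and we use a block construction in the spirit of \cite{Lupanov}. Cut $[N]$ into blocks of $\lfloor k/d\rfloor$ classes, and group the blocks into windows of $d\lceil\rho/p\rceil$ blocks. The last block and the last window may be shorter. The lists are the unions of at most $d$ blocks from one window. The number of lists per window is at most
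\[
(e\lceil\rho/p\rceil)^d\le\big(e(1+r/p)\big)^d\le e^{2\theta d}\le e^{kr/4}=M^{1/4}.
\]
A full window has at least $k\rho/(2p)$ classes, so there are at most $\min\{N,1+2\psi_r(p)\}$ windows. Covering $A$ one window at a time takes at most $1+2\psi_r(p)+|A|/d$ lists. This proves the claim.

For $j=0,\dots,\lceil\log_2(N/k)\rceil$, let $p_j$ be the largest $p\le1$ with $\psi_r(p)\le2^j$. The guesser covers the sets for $p_0,p_1,\dots$ in turn. It succeeds by the first stage $J$ with $\psi_r(U)\le2^J$, so
\[
\E[\tau\mid X,U]\le\sum_{j\le J}20\cdot2^j\le40+80\psi_r(U).
\]
The codebook has at most $(1+\log_2N)NM^{1/4}$ lists, which is at most $M$ when $N\ge64$. For $N<64$, singletons give $\tau<64$.
\end{proof}

\subsection{Proof of Theorem~\ref{ThScores}}
Apply Theorem~\ref{ThMain} with $\epsilon=1$. Both codebook sizes are at least $N^2$, and their logarithms lie between $\frac23\ln L$ and $7\ln L$. Lemma~\ref{LemScores} and the inequalities $\rho_r\le\rho_{ar}\le a\rho_r$ give \eqref{EqScores}.

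For \eqref{EqPartial}, recall that $1\le\ln(e+r/u)\le2\ln L$ when $u\ge1/N$. By \eqref{EqPsi}, the ratio of $\psi_r(u)$ to $N\min\{u,1/k\}$ then lies between $1/\ln L$ and $2$. For $u<1/N$, both quantities are at most $2$. \qed

\subsection{Proof of Corollary~\ref{CorShort}}
For $u\le p$, monotonicity gives $(u/p)\psi_r(p)\le\psi_r(u)\le\psi_r(p)$. So $\E\psi_r(U)\asymp Np/(k\rho_r(p))$. If $\kappa<\gamma$, then $k\rho_r(p)\to\lambda/(\gamma-\kappa)$. If $\kappa>\gamma$, then $\rho_r(p)=p$ for large $N$. In both cases $\psi_r(p)\to\infty$, so the additive constants in \eqref{EqScores} are negligible. \qed

\section{Proofs of Section~\ref{SecFixed}}\label{AppFixed}
Write the shortlist of sample $s$ as $A_s=\{X_s\}\cup A_s^0$, where the events $c\in A_s^0$ are independent and have probability $p$. Implied constants may depend on $k$, $\gamma$, $\lambda$ and $T$.

\subsection{Lower Bound in Theorem~\ref{ThFixed}}
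Take a scheme with zero error and finite rate. For $c\in A_s\setminus\{X_s\}$, \emph{charge} the edge $(s,c)$ to the first query in which $s$ meets a member of class $c$, unless $s$ met a member of its own class in an earlier query.

Condition on $V_s$, and order $A_s$ by first appearance in the queries containing $s$ in the auxiliary run of Appendix~\ref{AppMain}, breaking ties arbitrarily. As the error is zero, at most one class of $A_s$ never appears, and we put it last. Every class that precedes $X_s$ gives a charged edge. Since $X_s$ is uniform on $A_s$, the expected number of charged edges is at least
\begin{equation}\label{EqCharged}
\sum_s\E\,\frac{|A_s|-1}{2}=\frac{L(N-1)p}{2}.
\end{equation}

Call $s$ \emph{active} in a query if an edge at $s$ is charged to that query. Call a query \emph{mixed} if it contains an active sample $s$ and another sample $s'$ with $X_s\in A_{s'}$. Given $V_s$, the sample $s$ can be active only in those queries of the auxiliary run that bring it a new class of $A_s$. There are at most $|A_s|$ of them. For each one, the probability that $X_s$ lies on the shortlist of another member is at most $k\max_{s'\ne s}|A_s\cap A_{s'}|/|A_s|$. By Jensen's inequality,
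\[
\E\max_{s'\ne s}|A_s\cap A_{s'}|\le2+\ln\sum_{s'\ne s}\E\,e^{|A_s^0\cap A_{s'}^0|}\le2+\ln L+2Np^2=o(Np).
\]
Summing over $s$ shows that the expected number of mixed queries is $o(LNp)$.

In a query that is not mixed, the class at the end of each charged edge is the class of a member that is not an active sample. The charged edges therefore form a pattern with at most $k$ vertices. If there are more than $m_k$ of them, they contain a pattern $F$ with $\sigma(F)<0$. The expected number of copies of such an $F$ in the graph $\{(s,c):c\in A_s^0\}$ is at most
\[
L^aN^bp^m=O\big(LNp\,N^{\sigma(F)}\big)=o(LNp).
\]
No edge is charged twice, so different queries contain different copies. Hence the expected number of queries, mixed or not, with more than $m_k$ charged edges is $o(LNp)$. No query has more than $k^2$ charged edges. It follows that \eqref{EqCharged} is at most $m_k\E W+o(LNp)$, as required. \qed

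\subsection{Upper Bound in Theorem~\ref{ThFixed}}
We use Kahn's form \cite{Kahn} of the Frankl--R\"odl--Pippenger theorem. For every $m$ and $\eta>0$, there is a $\xi>0$ with the following property. Suppose that the hyperedges of an $m$-uniform hypergraph have nonnegative weights, totaling at most $1$ at each vertex and at most $\xi$ at each pair of vertices. Then there is a matching whose size is at least $1-\eta$ times the total weight.

\begin{lemma}\label{LemCover}
Let $L/(2T)\le n\le L$, and let $\mathcal G$ be a random bipartite graph on $n$ samples and $N$ classes, with independent edges of probability $q=p/T$. The smallest number of queries that cover $\mathcal G$ has expectation at most $(1+o(1))nNq/m_k$, uniformly in $n$.
\end{lemma}
\begin{proof}
The case $m_k=1$ is trivial. Otherwise, let $H$ be an admissible pattern with $m_k$ edges and at most $k$ vertices. Given that an edge is present, let $\Lambda=\Theta(N^{\sigma(H)})$ be the expected number of copies of $H$ through it.

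Given that a copy $H_0$ is present, the expected number of copies that share at least two edges with it, including $H_0$ itself, is
\begin{equation}\label{EqOverlap}
\sum_FO\big(N^{\sigma(H)-\sigma(F)}\big)=o(\Lambda).
\end{equation}
Here $F$ ranges over the subpatterns of $H_0$ with at least two edges. Given that an edge $x$ is present, two copies that share only $x$ are present independently. So by \eqref{EqOverlap}, the number of copies through $x$ has conditional variance $o(\Lambda^2)$. Given $H_0\ni x$, the number of copies whose only edge in $H_0$ is $x$ is stochastically no larger than this number.

Fix $\eta>0$ and the corresponding $\xi$. Call a copy good if each of its edges lies in at most $(1+\eta)\Lambda$ copies and each pair of its edges lies in at most $\xi\Lambda$ copies. By the Chebyshev and Markov inequalities, a present copy is good with probability $1-o(1)$.

Consider the hypergraph whose vertices are the edges of $\mathcal G$ and whose hyperedges are the good copies, each with weight $1/((1+\eta)\Lambda)$. It satisfies the hypotheses of Kahn's theorem. The expected number of all copies is $nNq\Lambda/m_k$. So the largest number $\nu$ of edge-disjoint copies satisfies
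\[
\E\nu\ge(1-o(1))\,\frac{1-\eta}{1+\eta}\cdot\frac{nNq}{m_k}.
\]
Use one query for each of these copies and one for each remaining edge. This takes $nNq-(m_k-1)\E\nu$ queries on average. Let $\eta\to0$.
\end{proof}

In Algorithm~\ref{AlgCover}, condition on the true classes and their scores. This fixes the $n_j$ samples that remain at stage $j$. The graph of that stage is contained in the union of a random graph as in Lemma~\ref{LemCover} and at most $L$ true edges. The number $n_j$ is binomial with mean $L(T-j+1)/T$, and is at least $L/(2T)$ with probability $1-o(1)$. When it is smaller, one query per edge contributes $o(LNp)$ to the expectation. Since $TL=o(LNp)$,
\[
\E W\le\frac{Np}{Tm_k}\sum_{j=1}^T\E n_j+o(LNp)=\Big(1+\frac1T+o(1)\Big)\frac{LNp}{2m_k}.
\]
Every sample is labeled by stage $T$. As $T$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Corollary~\ref{CorFixed}}
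One sample joined to $k-1$ classes is admissible, because $\gamma<1$. A bipartite graph on $k$ vertices has at most $\lfloor k^2/4\rfloor$ edges. An admissible pattern also satisfies $\gamma(m-1)\le\lambda(a-1)+(b-1)\le(k-2)\max(\lambda,1)$.

For $k=2j$, we have $m_k=j^2$ if and only if $K_{j,j}$ is admissible. It suffices to check its complete subpatterns. The function $\sigma(K_{a,b})$ is affine in each of $a$ and $b$. It vanishes at $(1,1)$, and is positive at $(1,j)$ and $(j,1)$ when $\lambda\ge1$. It is therefore positive on the rest of $[1,j]^2$ exactly when it is positive at $(j,j)$, that is, when $\gamma(j+1)<\lambda+1$. \qed

\end{document}
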